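\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{thmone}{Theorem 1}
\newtheorem*{thmtwo}{Theorem 2}
\DeclareMathOperator*{\MAX}{MAX}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Random Rounding: A Short Proof of Universal Approximation for PointNet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max pooling is a standard way to make a network independent of the order of its input points. The main theorem of the PointNet paper says that a single max pooling, placed between two continuous maps, can approximate every set function that is uniformly continuous in the Hausdorff distance. The original argument treats the pooled features as binary, which they are not, and the simplest complete proof known to us relies on the Stone--Weierstrass theorem over a compact space of sets. In this paper we give a direct proof in three short paragraphs. We read the pooled features as probabilities, round them to bits, and output the expected entry of a lookup table. The proof needs only a finite grid, the triangle inequality and the identity $\prod_p(v_p+(1-v_p))=1$. It covers every dimension and every number of points, and gives both maps by formulas.
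\end{abstract}

\section{Introduction}

In this paper we revisit the universal approximation theorem of Qi, Su, Mo and Guibas~\cite[Theorem~1]{qi}. Their network, PointNet, applies a map $h$ to every point of a cloud, takes the coordinatewise maximum, and passes the result to a map $\gamma$. Their explanation for its expressive power is that $h$ can test membership in small cells, the maximum then records which cells are occupied, and $\gamma$ can look up the answer in a table.

The difficulty is that $h$ and $\gamma$ must be continuous. A continuous membership test takes fractional values, and the table has no entries for these. One can avoid the problem by leaving the table aside and appealing to a general density theorem, but then the approximation is done inside that theorem.

We keep the table and round the fractional values at random. The point is that \emph{every} possible outcome of the rounding describes the cloud accurately, so there is no bad event to estimate. The expected table entry is a polynomial in the pooled features, so there is no continuity to check either.

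This paper contributes:
\begin{itemize}\itemsep0pt
\item a proof of the full theorem that uses no approximation theorem, no extension theorem and no compactness of a space of sets;
\item explicit maps $h$ and $\gamma$, with a number of pooled features that does not depend on the size of the cloud;
\item a variant in which $h$ is a ReLU network and $\gamma$ is affine.
\end{itemize}
The whole proof is in Sec~\ref{sec:proof}. It can be read directly after the definitions in Sec~\ref{sec:problem}.

\section{Related Work}
\label{sec:related}

\paragraph{Universality of Max Pooling}
\emph{Occupancy arguments:} The idea of pooling soft indicators of small cells is due to Qi et al.~\cite{qi}, and our proof starts from it. Their written proof is for points on a line and leaves two steps open. It prescribes $\gamma$ only on binary vectors, although its soft indicators are positive everywhere, so the pooled vector is generally not binary. It also evaluates the target on a snapped cloud, which may have too few points to lie in the domain. Suzuki et al.~\cite{suzuki} give a version with Gaussian features and a hard threshold, without verifying that the resulting $\gamma$ is continuous. Chen and Wang~\cite{chen} reuse the construction of~\cite{qi} for the Hausdorff distance. For the Wasserstein distance they sum soft indicators of balls around a finite net, and obtain a number of features independent of the size of the cloud.

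\emph{Density arguments:} Bueno and Hylton~\cite{bueno} give the simplest complete proof that we know. They carry the classical universal approximation theorem over to compact spaces by a Stone--Weierstrass argument, and apply it to a space of sets. They allow clouds of varying size, take $h$ and $\gamma$ to be neural networks, and characterize the functions that can be approximated. Yao, Levin and D\'iaz~\cite{yao} develop the Stone--Weierstrass approach into a general recipe for models with inputs of any size.

\paragraph{Extensions of Functions on Binary Vectors}
Our tools are classical. Obtaining an approximating polynomial as an expectation over coin flips goes back to Bernstein~\cite{bernstein}. Our $\gamma$ is Owen's multilinear extension~\cite{owen} of a table, and our last inequality is the usual estimate for a partition of unity. The affine variant uses the Lov\'asz extension~\cite{lovasz}, or Choquet integral, in its M\"obius form~\cite{cj}. What we add is the observation that these extensions complete the occupancy argument with no further error term. We have not seen this use of them elsewhere.

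\section{Problem Statement}
\label{sec:problem}

Fix integers $m,n\ge1$ and a norm on $\R^m$, Euclidean unless stated otherwise. Let $\X$ be the family of all $n$-element subsets of $[0,1]^m$, which we call \emph{clouds}. The Hausdorff distance $d_H(S,T)$ is the largest distance from a point of either cloud to the other cloud. Since clouds are finite, $d_H(S,T)<\delta$ means that every point of $S$ is at distance less than $\delta$ from some point of $T$, and vice versa.

The target is a function $f:\X\to\R$ that is continuous in the sense defined in~\cite[Sec~4.3]{qi}: for every $\epsilon>0$ there is a $\delta>0$ such that, for all $S,T\in\X$,
\begin{equation}
d_H(S,T)<\delta\ \Longrightarrow\ |f(S)-f(T)|<\epsilon.
\label{eq:cont}
\end{equation}
We wish to approximate $f$ uniformly by $\gamma\circ u$, where
\[
u(S)=\MAX_{x\in S}h(x)
\]
is the coordinatewise maximum, and $h:[0,1]^m\to\R^K$ and $\gamma:\R^K\to\R$ are continuous. The map $\gamma\circ\MAX$ is automatically symmetric in the $n$ vectors that it receives.

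Condition~\eqref{eq:cont} is uniform continuity, and it cannot be weakened (compare~\cite{bueno}). Indeed, $h$ is bounded and uniformly continuous on the cube, so $u$ is bounded and uniformly continuous on $\X$. As $\gamma$ is uniformly continuous on bounded sets, $\gamma\circ u$ is uniformly continuous, and so is any uniform limit of such functions.

\section{Random Rounding on Point Sets}

Three facts about pooled features (Sec~\ref{sec:properties}) lead to the construction (Sec~\ref{sec:arch}) and to the theorems (Sec~\ref{sec:theory}).

\subsection{Properties of Pooled Features}
\label{sec:properties}

Take a finite grid $P$ that comes within distance $r$ of every point of the cube. For $p\in P$, let $h_p$ be a continuous bump with values in $[0,1]$ that equals $1$ up to distance $r$ from $p$ and vanishes from distance $2r$ on.
\begin{itemize}\itemsep0pt
\item \emph{Ones cover the cloud.} Each point of $S$ is close to some $p$ with $u_p(S)=1$.
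\item \emph{Nonzeros stay near the cloud.} Each $p$ with $u_p(S)>0$ is close to some point of $S$.
\item \emph{Fractions can go either way.} By the first two facts, a subset of $P$ that includes all the ones and excludes all the zeros is close to $S$, whichever fractional coordinates it includes.
\end{itemize}

\subsection{Architecture of the Approximant}
\label{sec:arch}

The bumps are the coordinates of $h$. The map $\gamma$ has two ingredients.

\paragraph{Rounding}
Given $v\in[0,1]^P$, form a random set by including each $p$ independently with probability $v_p$. The outcome $A\subseteq P$ has probability
\[
w_A(v)=\prod_{p\in A}v_p\prod_{p\notin A}(1-v_p).
\]
The possible outcomes for $v=u(S)$ are the \emph{patterns} of $S$. For example, $u(S)=(1,0.3,0)$ gives the patterns $\{p_1\}$ and $\{p_1,p_2\}$, with probabilities $0.7$ and $0.3$.

\paragraph{Table Lookup}
For each pattern $A$ we store the value $c_A$ of $f$ at one cloud that has this pattern. Thus $f$ is only evaluated on $\X$, even though $A$ need not have $n$ elements. The output is the expected entry $\gamma(v)=\sum_A c_Aw_A(v)$, a deterministic function of $v$.

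\subsection{Theoretical Analysis}
\label{sec:theory}

\paragraph{Universal approximation}
The construction proves the theorem of Qi et al., with a polynomial as $\gamma$.

\begin{theorem}
\label{thm:main}
Let $f:\X\to\R$ be continuous in the sense of~\eqref{eq:cont}, and let $\epsilon>0$. There are an integer $K$, a continuous map $h:[0,1]^m\to\R^K$ and a polynomial $\gamma:\R^K\to\R$ such that every $S\in\X$ satisfies
\[
\Bigl|f(S)-\gamma\Bigl(\MAX_{x\in S}h(x)\Bigr)\Bigr|<\epsilon.
\]
\end{theorem}

The proof is in Sec~\ref{sec:proof}. In short, \textbf{two clouds that share a pattern are close, so the output is an average of numbers that are all within $\epsilon$ of $f(S)$.}

The proof never uses $n$, and it uses the cube only to choose $P$. It therefore applies without change to any family of nonempty finite subsets of a totally bounded metric space, and to targets with values in any normed space.

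\paragraph{Networks with an affine head}
Since all patterns are equally good, the coordinates need not be rounded independently. Rounding them at one common random threshold gives the following complement, which is not needed for Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:affine}
In Theorem~\ref{thm:main}, with a larger $K$, one can take $h$ to be a multi-layer perceptron with ReLU activations and $\gamma$ to be affine.
\end{theorem}

So the passage from continuous maps to actual networks does not need the classical universal approximation theorem either. The proof is in Sec~\ref{sec:proof2}.

\section{Comparison}

We compare the proof with the two earlier routes (Sec~\ref{sec:design}) and record the size of the approximant (Sec~\ref{sec:size}).

\subsection{Proof Design Analysis}
\label{sec:design}

\paragraph{Comparison with the Density Argument}
Reduced to what Theorem~\ref{thm:main} requires, that argument has five steps:
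\begin{enumerate}\itemsep0pt
\item Embed $\X$, which is not compact for $n\ge2$, densely in a compact space of sets.
\item Extend $f$ continuously to that space.
\item Show that pooled features are continuous there.
\item Show that they separate distinct sets.
\item Apply the Stone--Weierstrass theorem.
\end{enumerate}
Our proof has no counterpart of steps 1--3. Its one use of the triangle inequality plays the role of step~4. In place of step~5 it expands a product. The argument is therefore complete as printed, with no quoted theorem behind it.

\paragraph{Comparison with the Occupancy Argument}
The argument of~\cite{qi} uses a snapping map, a map from binary vectors back to sets, and an unspecified continuous extension of the table. We need neither map, and we write the extension down. Some treatment of fractional values is unavoidable. If $h$ is continuous and $\MAX_i h(x_i)$ is binary on all $n$-tuples of distinct points, then by density it is binary on all of $([0,1]^m)^n$, and by connectedness it is constant.

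\subsection{Size of the Approximant}
\label{sec:size}

Split the cube into $q^m$ equal subcubes and let $P$ consist of their centers. Every point is within $\sqrt m/(2q)$ of $P$, and the proof takes $r=\delta/3$. Hence Theorem~\ref{thm:main} holds with
\[
K=\Bigl\lceil \frac{3\sqrt m}{2\delta}\Bigr\rceil^{m}
\]
for every $n$. If $f$ is $L$-Lipschitz with $L>0$, one can take $\delta=\epsilon/L$. The map $h$ depends on $f$ only through $\delta$. The table has $2^{|P|}$ entries, and Theorem~\ref{thm:affine} uses one pooled feature per entry. We make no claim that these sizes are optimal or practical.

\section{Conclusion}

We have given an elementary proof of the universal approximation theorem for PointNet. The occupancy picture of Qi et al.\ becomes a complete argument once fractional occupancies are read as probabilities. The same reading yields explicit maps and a universal ReLU PointNet with an affine head.

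\appendix
\section*{Supplementary}

\section{Proof of Theorem 1 (Sec~\ref{sec:theory})}
\label{sec:proof}

\begin{thmone}
Let $f:\X\to\R$ be continuous in the sense of~\eqref{eq:cont}, and let $\epsilon>0$. There are an integer $K$, a continuous map $h:[0,1]^m\to\R^K$ and a polynomial $\gamma:\R^K\to\R$ such that every $S\in\X$ satisfies
\[
\Bigl|f(S)-\gamma\Bigl(\MAX_{x\in S}h(x)\Bigr)\Bigr|<\epsilon.
\]
\end{thmone}

\begin{proof}
Take $\delta$ from~\eqref{eq:cont}, put $r=\delta/3$, and let $P$ be a finite grid that comes within distance $r$ of every point of $[0,1]^m$. Let $K=|P|$ and $h=(h_p)_{p\in P}$, where
\[
h_p(x)=\min\bigl\{1,\ \max\{0,\ 2-\|x-p\|/r\}\bigr\}.
\]
Write $u(S)=\MAX_{x\in S}h(x)\in[0,1]^P$.

The polynomials
\[
w_A(v)=\prod_{p\in A}v_p\prod_{p\in P\setminus A}(1-v_p),\qquad A\subseteq P,
\]
are nonnegative on $[0,1]^P$ and have sum $\prod_p(v_p+(1-v_p))=1$. Call $A$ a \emph{pattern} of $S\in\X$ if $w_A(u(S))>0$. Let $c_A$ be the value of $f$ at one cloud with pattern $A$, or $0$ if there is no such cloud, and set $\gamma=\sum_A c_Aw_A$.

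Suppose that $A$ is a pattern of both $S$ and $T$. Given $x\in S$, choose $p\in P$ with $\|x-p\|\le r$, so that $u_p(S)=1$. No factor of $w_A(u(S))$ or $w_A(u(T))$ is zero, hence
\[
u_p(S)=1\ \Longrightarrow\ p\in A\ \Longrightarrow\ u_p(T)>0.
\]
So some $y\in T$ has $\|y-p\|<2r$, and $\|x-y\|<3r=\delta$. By symmetry, $d_H(S,T)<\delta$. Thus~\eqref{eq:cont} gives
\begin{equation}
|f(S)-c_A|<\epsilon\quad\text{for every pattern $A$ of $S$.}
\label{eq:pattern}
\end{equation}
The weights $w_A(u(S))$ sum to $1$ and vanish unless $A$ is a pattern of $S$, so
\begin{align*}
|f(S)-\gamma(u(S))|&\le\sum_A w_A(u(S))\,|f(S)-c_A|\\
&<\epsilon.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem 2 (Sec~\ref{sec:theory})}
\label{sec:proof2}

\begin{thmtwo}
In Theorem~\ref{thm:main}, with a larger $K$, one can take $h$ to be a multi-layer perceptron with ReLU activations and $\gamma$ to be affine.
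\end{thmtwo}

\begin{proof}
All norms on $\R^m$ are equivalent, so we may carry out the preceding proof with the maximum norm. We keep its notation. For $B\subseteq P$ define
\[
H_B(x)=\max_{p\in B}h_p(x),\qquad U_B(S)=\max_{x\in S}H_B(x),
\]
with $H_\emptyset=0$. The map $H=(H_B)_{B\subseteq P}$ is built from finitely many affine maps, maxima and minima. It is therefore computed exactly by a ReLU network, by the identities
\begin{align*}
\max\{s,t\}&=s+\operatorname{ReLU}(t-s),\\
\min\{s,t\}&=s-\operatorname{ReLU}(s-t),\\
s&=\operatorname{ReLU}(s)-\operatorname{ReLU}(-s).
\end{align*}

The polynomial $\gamma$ has degree at most one in each variable, so there are real numbers $a_B$ with
\[
\gamma(v)=\sum_{B\subseteq P}a_B\prod_{p\in B}(1-v_p).
\]
Evaluating at the indicator vector of $A$ gives
\[
c_A=\sum_{B:\,B\cap A=\emptyset}a_B.
\]

Fix $S\in\X$. For $0<t<1$, the set $A_t=\{p:u_p(S)>t\}$ is a pattern of $S$, since $u_p(S)>0$ for $p\in A_t$ and $u_p(S)<1$ for $p\notin A_t$. Moreover, $B\cap A_t=\emptyset$ exactly when $t\ge U_B(S)$. Hence
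\[
\int_0^1 c_{A_t}\,dt=\sum_{B\subseteq P}a_B\bigl(1-U_B(S)\bigr).
\]
By~\eqref{eq:pattern}, the left side is a weighted average of finitely many numbers that differ from $f(S)$ by less than $\epsilon$. The right side is an affine function of $\MAX_{x\in S}H(x)$ whose coefficients do not depend on $S$.
\end{proof}

\end{document}
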